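\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\val}{\mathrm{val}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{On a Sharp Gap for Convex \L ukasiewicz Constraints and for Formulas with Few Strong Conjunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The concave fragment of \L ukasiewicz logic, which yields convex constraints for learning, contains no strong conjunction. We determine how small the positive maximum of a formula can be when $r$ strong conjunctions are allowed. Let $u_0=1$ and $u_{i+1}=u_i(u_i+1)$. A formula in negation normal form with at most $r$ distinct strong conjunctions is either identically $0$ or reaches the truth degree $1/u_{r+1}$, whatever its length and number of variables. These bounds $1/2,1/6,1/42,1/1806,\ldots$ are attained. When strong conjunctions are counted by occurrences, the largest $m$ for which the $(m+1)$-valued logic can miss all positive values of such a formula is exactly $ru_{r+1}+1$. For $H$ concave rules with no atoms fixed at fractional values, we also find the exact gap of the least total slack below each of the integers $1,\ldots,H$.
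\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{L}{ogical} rules can enter a learning problem as constraints on the truth degrees of the predicates to be learned. Giannini, Diligenti, Gori and Maggini \cite{GDGM} proved that the \L ukasiewicz formulas with a concave truth function are, up to equivalence, those built from literals by weak conjunction $\wedge$ and strong disjunction $\oplus$. They give each such rule one slack variable, shared by all its groundings, and penalize the sum of the slacks. The strong conjunction $\otimes$ lies outside their fragment.

We ask how far this scheme can be pushed by adding rules, auxiliary predicates, or a few strong conjunctions. It turns out that there is a numerical limit which no increase in the length of the formulas or in the number of atoms can overcome. It is given by the sequence
\[
u_0=1,\qquad u_{i+1}=u_i(u_i+1),
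\]
that is, $1,2,6,42,1806,\ldots$ For formulas in negation normal form we prove three results, each with an example attaining the bound.
\begin{enumerate}
\item A formula with at most $r$ distinct strong conjunctions that is not identically $0$ has maximum at least $1/u_{r+1}$. The conjunctions may be nested and reused. Finitely many hard constraints may be added, if their strong conjunctions are counted too (Theorem \ref{thm:gap}).
\item If such a formula has at most $r$ occurrences of $\otimes$, it is positive somewhere on the grid of step $1/m$ for every $m\geq ru_{r+1}+2$. This can fail for $m=ru_{r+1}+1$ (Theorem \ref{thm:grid}).
\item Take $H$ concave rules whose atoms are unknown or Boolean. If their least total slack is below an integer $k\leq H$, it is at most $k-1/u_{H-k+1}$ (Theorem \ref{thm:slack}).
\end{enumerate}

Section \ref{sec:slack} explains the choice of parameter, and Section \ref{sec:relwork} reviews earlier work. Section \ref{sec:gap} develops the gap theorem. Section \ref{sec:schemes} treats finite-valued reasoning and the learning schemes of \cite{GDGM}, and Section \ref{sec:conc} concludes. The longer proofs are in Appendix \ref{appendix}.

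\section{Slack and Strong Conjunction}
\label{sec:slack}

We identify a formula with its truth function. For any $\varphi_1,\ldots,\varphi_H$,
\[
1-(\varphi_1\otimes\cdots\otimes\varphi_H)=\min\Big\{1,\sum_{h=1}^H(1-\varphi_h)\Big\}.
\]
Up to truncation, adding $H$ slacks therefore amounts to placing $H-1$ strong conjunctions on top of the concave fragment. The translation of Boolean rules by the t-norm, which \cite{GDGM} compares with the concave one, also places them inside the rules. Counting strong conjunctions measures both departures from the fragment.

The usual bounds for linear programs give no gap in terms of this count. The number of variables grows with the sample, and repeated strong disjunctions produce arbitrarily large coefficients. Already the maximum of one concave formula can have any denominator (Example \ref{ex:chain}). Bounding the number of variables gives no gap either. With $q-1$ factors, the formula $(x\otimes\cdots\otimes x)\wedge\neg x$ has maximum $1/q$.

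\section{Related Works}
\label{sec:relwork}

The reduction of infinite-valued to finite-valued \L ukasiewicz logic is a classical subject. Mundici \cite{Mundici} bounded the denominators of countermodels in order to place satisfiability in NP. Aguzzoli and Ciabattoni \cite{AC} obtained a bound exponential in the number of variable occurrences. Aguzzoli \cite{Aguzzoli} gave an asymptotically tight bound in terms of this number and the number of variables. All these bounds grow with the length of the formula. Ours ignores three of the four binary connectives and is exact for its parameter. It is the smaller one when a long formula has few occurrences of the remaining connective.

The numbers $u_i$ come from Egyptian fractions. Curtiss \cite{Curtiss} proved that a sum of $H$ unit fractions that is below $1$ is at most $1-1/u_H$. Theorem \ref{thm:gap} contains this as the case of a strong conjunction of concave formulas on disjoint variables. Our induction follows the plan of Soundararajan's proof \cite{Sound}, which compares partial sums in order to compare products. The new steps are a matching argument and a determinant estimate. Together they charge each nested conjunction only one term of the sequence, although it introduces three variables.

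We reduce formulas to linear programs by Fourier--Motzkin elimination. For Boolean clauses, the relation between such projections and unit resolution is due to Hooker \cite{Hooker}. The rounding in Section \ref{sec:schemes} is a covering analogue of the one used by Fekete and Schepers \cite{FS} for bin packing.

The programs obtained from unnested conjunctions compute log canonical thresholds of monomial ideals, by Howald's formula \cite{Howald}. Koll\'ar \cite{Kollar} discusses $1-1/u_H$ as the conjectured largest threshold below $1$ for general singularities, and \cite{HS} is recent work on gaps of thresholds. We do not claim the unnested case with $k=1$ as new, since it can also be deduced from the bound of Averkov, Kr\"umpelmann and Nill \cite{AKN} for lattice simplices with one interior lattice point. To our knowledge, the theorem for arbitrary formulas and the exact finite-valued threshold have not appeared before.

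\section{The Gap Theorem}
\label{sec:gap}

\subsection{Propositional \L ukasiewicz Logic}

Truth values lie in $[0,1]$. The connectives $\wedge,\vee$ are the minimum and the maximum, $\neg x=1-x$, and
\[
x\oplus y=\min\{1,x+y\},\qquad x\otimes y=\max\{0,x+y-1\}.
\]
Throughout, formulas are in \emph{negation normal form}: they are built from literals and the constants $0,1$ by $\wedge,\vee,\oplus,\otimes$. The De Morgan laws and $\alpha\rightarrow\beta\equiv\neg\alpha\oplus\beta$ give this form without duplicating subformulas. The \emph{concave fragment} $(\wedge,\oplus)^*$ consists of the formulas without $\vee$ and $\otimes$. By \cite[Prop.~1]{GDGM}, a formula is concave if and only if it is equivalent to one in this fragment.

A \emph{$\otimes$-subformula} is a subformula of the form $\alpha\otimes\beta$. A \emph{model} of a finite set $\Gamma$ of formulas is an assignment that gives all of them the value $1$. If $\Gamma$ has a model, we put
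\[
\val(\varphi\mid\Gamma)=\max\{\varphi(x):\ x\mbox{ is a model of }\Gamma\},
\]
and we write $\val(\varphi)$ when $\Gamma$ is empty.

The numbers $s_i=u_{i-1}+1$ form Sylvester's sequence $2,3,7,43,\ldots$ By induction on $h\geq0$,
\begin{equation}\label{eq:sylv}
\sum_{i=1}^h\frac1{s_i}=1-\frac1{u_h},\qquad\prod_{i=1}^hs_i=u_h,
\end{equation}
and $2^{2^h}\leq u_{h+1}<2^{2^{h+1}}$.

\begin{example}[Chains]\label{ex:chain}
For $q\geq1$ let
\[
\kappa_q=\bigwedge_{i=1}^q(\neg x_{i-1}\oplus x_i),
\]
where $x_0$ and $x_q$ stand for the constants $1$ and $0$. We call the conjuncts \emph{links}. The $i$-th link has value $1-\max\{0,x_{i-1}-x_i\}$. Given $\eta_1,\ldots,\eta_q\geq0$, the links can simultaneously have values at least $1-\eta_i$ if and only if $\sum_i\eta_i\geq1$. Necessity follows by telescoping. For sufficiency take $x_i=\max\{0,1-\eta_1-\cdots-\eta_i\}$. In particular $\val(\kappa_q)=1-1/q$.
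\end{example}

\begin{example}[The Extremal Formula]\label{ex:sylv}
Using disjoint sets of variables, let
\[
\sigma_r=\kappa_{s_1}\otimes\cdots\otimes\kappa_{s_{r+1}}.
\]
This formula has $r$ occurrences of $\otimes$, and (\ref{eq:sylv}) gives $\val(\sigma_r)=1/u_{r+1}$.
\end{example}

\subsection{Slack Regions of Concave Formulas}

The first step removes all the propositional variables. We let $\NN$ include $0$. For a finite set $\cA\subseteq\NN^H\setminus\{0\}$, whose members we call \emph{rows}, put
\[
P(\cA)=\{\xi\in\RR^H_{\geq0}:\ a\cdot\xi\geq1\mbox{ for all }a\in\cA\}.
\]

\begin{definition}
The slack region of $\varphi_1,\ldots,\varphi_H$ under $\Gamma$ is the set of $\xi\in\RR^H_{\geq0}$ such that some model $x$ of $\Gamma$ satisfies $1-\varphi_h(x)\leq\xi_h$ for all $h$.
\end{definition}

\begin{proposition}\label{prop:region}
Suppose that $\varphi_1,\ldots,\varphi_H$ and the members of the finite set $\Gamma$ belong to $(\wedge,\oplus)^*$, and that $\Gamma$ has a model. Then the slack region is $P(\cA)$ for some finite $\cA\subseteq\NN^H\setminus\{0\}$. Conversely, every such $P(\cA)$ is the slack region of $H$ weak conjunctions of links, with $\Gamma$ empty.
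\end{proposition}
\begin{proof}
See Appendix \ref{appendix}.
\end{proof}

In a general formula, each strong conjunction adds one upper bound on a sum of three slacks. We write $\xi(I)=\sum_{i\in I}\xi_i$.

\begin{lemma}\label{lem:reduction}
Suppose that the finite set $\Gamma$ has a model, and that $\Gamma\cup\{\varphi\}$ has at most $r$ distinct $\otimes$-subformulas. Index coordinates by $0,\ldots,3r$ and let $I_\nu=\{3\nu-2,3\nu-1,3\nu\}$. There is a finite $\cA\subseteq\NN^{3r+1}\setminus\{0\}$ such that $1-\val(\varphi\mid\Gamma)$ equals
\begin{equation}\label{eq:hard}
\min\{\xi_0:\ \xi\in P(\cA),\ \xi(I_\nu)\leq1\mbox{ for }1\leq\nu\leq r\}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{appendix}.
\end{proof}

\subsection{Covering Programs}

For the induction we replace the upper bounds by penalties. Partition a finite set of coordinates into a \emph{root group} $I_0$ and \emph{side groups} $I_1,\ldots,I_c$. The groups may have any sizes, and $c=0$ is allowed. Define
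\[
\Lambda(\cA)=\min_{\xi\in P(\cA)}\Big(\xi(I_0)+\sum_{\nu=1}^c\max\{0,\xi(I_\nu)-1\}\Big).
\]
A row \emph{meets} a group if it has a nonzero entry there. For $\cB\subseteq\cA$, let $N(\cB)$ be the set of indices of the side groups met by rows of $\cB$. The \emph{deficiency} of $\cA$ is
\[
\delta(\cA)=\max_{\cB\subseteq\cA}\big(|\cB|-|N(\cB)|\big)\geq0.
\]

Fix an integer $k\geq1$. Let $e_1,e_2,\ldots$ be the sequence made of $k-1$ ones followed by $1/s_1,1/s_2,\ldots$, and put $\tau_k(d)=e_1+\cdots+e_d$. By (\ref{eq:sylv}), for $d\geq k-1$,
\begin{equation}\label{eq:tau}
k-\tau_k(d)=e_1\cdots e_d=\frac1{u_{d-k+1}}.
\end{equation}

\begin{proposition}\label{prop:cover}
If $\Lambda(\cA)<k$, then $\Lambda(\cA)\leq\tau_k(\delta(\cA))$.
\end{proposition}
\begin{proof}
See Appendix \ref{appendix}.
\end{proof}

The optimum of (\ref{eq:hard}) may depend on as many as $2r+1$ rows. We show in the Appendix that the rows can be chosen with deficiency at most $r+1$, which leads to the main result.

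\begin{theorem}[Gap Theorem]\label{thm:gap}
Suppose that the finite set $\Gamma$ has a model, and that $\Gamma\cup\{\varphi\}$, in negation normal form, has at most $r$ distinct $\otimes$-subformulas. Then
\[
\val(\varphi\mid\Gamma)=0\qquad\mbox{or}\qquad\val(\varphi\mid\Gamma)\geq\frac1{u_{r+1}}.
\]
For every $r\geq0$, the bound is attained by $\varphi=\sigma_r$ and $\Gamma=\emptyset$.
\end{theorem}
\begin{proof}
See Appendix \ref{appendix}.
\end{proof}

\subsection{Notes on Expressiveness}

Theorem \ref{thm:gap} is a lower bound on the number of strong conjunctions. If $0<\val(\varphi\mid\Gamma)\leq\varepsilon\leq1/2$, then $\Gamma\cup\{\varphi\}$ has more than $\log_2\log_2(1/\varepsilon)-1$ distinct $\otimes$-subformulas. The next example shows that even convex constraints on one atom form a strict hierarchy above the fragment, which auxiliary variables do not collapse.

\begin{example}[Upper Bounds and Truth Constants]
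The values of $y$ in the models of $\{\neg y\oplus\sigma_r\}$ form the interval $[0,1/u_{r+1}]$. By Theorem \ref{thm:gap} with $\varphi=y$, no finite theory with fewer than $r$ distinct $\otimes$-subformulas defines this interval, however many variables it uses.

Adding the formula $y\oplus\cdots\oplus y$ with $u_{r+1}$ terms forces $y=1/u_{r+1}$. This is therefore the least positive truth constant that a finite theory with $r$ distinct $\otimes$-subformulas can define implicitly.
\end{example}

There is also a gap above every other truth degree smaller than $1$, although we do not determine its size.

\begin{proposition}\label{prop:wo}
For each $r$, the values $\val(\varphi\mid\Gamma)$ of the pairs in Theorem \ref{thm:gap} form a well-ordered set of rational numbers.
\end{proposition}
\begin{proof}
See Appendix \ref{appendix}.
\end{proof}

\section{Reasoning and Learning Schemes}
\label{sec:schemes}

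\subsection{Finitely Many Truth Values}

For $m\geq1$, the $(m+1)$-valued \L ukasiewicz logic has truth values $L_m=\{0,1/m,\ldots,1\}$. Here we count the \emph{occurrences} of $\otimes$ in a formula $\chi$, and denote their number by $\#\chi$.

\begin{lemma}\label{lem:round}
Given $x\in[0,1]^n$, define $x'\in L_m^n$ by $x'_i=\lceil(m-1)x_i\rceil/m$. For every formula $\chi$,
\[
m\,\chi(x')\geq(m-1)\,\chi(x)-\#\chi.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{appendix}.
\end{proof}

\begin{theorem}\label{thm:grid}
Let $\varphi$ be in negation normal form with $\#\varphi\leq r$, and let $m\geq ru_{r+1}+2$. Then $\varphi$ is positive at some assignment in $[0,1]$ if and only if it is positive at some assignment in $L_m$. For $\varphi=\sigma_r$, this equivalence fails at $m=ru_{r+1}+1$ and at every $m<u_{r+1}$.
\end{theorem}
\begin{proof}
Write $u=u_{r+1}$. If $\val(\varphi)>0$, Theorem \ref{thm:gap} and Lemma \ref{lem:round} give an assignment $x'$ in $L_m$ with $m\varphi(x')\geq(m-1)/u-r>0$. The converse is trivial.

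On $L_m$ the value of $\kappa_q$ belongs to $L_m$, so it is at most $1-\lceil m/q\rceil/m$. For $m=ru+1$, (\ref{eq:sylv}) gives
\begin{equation}\label{eq:ceil}
\sum_{i=1}^{r+1}\Big\lceil\frac m{s_i}\Big\rceil=\sum_{i=1}^{r+1}\Big(\frac{ru}{s_i}+1\Big)=r(u-1)+r+1=m.
\end{equation}
Hence $\sigma_r$ vanishes on $L_m$. For $m<u$, any positive value in $L_m$ exceeds $\val(\sigma_r)$.
\end{proof}

Negation exchanges $\otimes$ and $\oplus$. Thus, for formulas with at most $r$ occurrences of $\oplus$, every $L_m$ with $m>ru_{r+1}+1$ has the same tautologies as $[0,1]$, and this threshold is exact. Table \ref{tab:values} lists the first values.

\begin{table}[htbp]
\caption{The exact bounds for $r$ strong conjunctions.}
\label{tab:values}
\centering
\begin{tabular}{|c|c|c|}
\hline
$r$ & {\bf Least positive maximum} & {\bf Largest failing $m$}\\
\hline\hline
$0$ & $1/2$ & $1$\\ \hline
$1$ & $1/6$ & $7$\\ \hline
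$2$ & $1/42$ & $85$\\ \hline
$3$ & $1/1806$ & $5419$\\ \hline
$4$ & $1/3263442$ & $13053769$\\ \hline
\end{tabular}
\end{table}

\subsection{Kernel Machines and Collective Classification}

In both of these schemes, \cite{GDGM} grounds $H$ first-order rules on a finite sample to obtain concave formulas $\varphi_1,\ldots,\varphi_H$. The logical term of the objective is a multiple of their total slack. Its least value over all assignments to the groundings is
\[
\Xi=\min_{x\in[0,1]^n}\sum_{h=1}^H\big(1-\varphi_h(x)\big).
\]
On a Boolean assignment the sum counts the violated rules, so it is natural to compare $\Xi$ with an integer.

\begin{theorem}\label{thm:slack}
Let $\varphi_1,\ldots,\varphi_H$ be concave formulas, let $k\in\{1,\ldots,H\}$, and suppose that $\Xi<k$. Then
\[
\Xi\leq k-\frac1{u_{H-k+1}}.
\]
Moreover, for every $m\geq(H-k)u_{H-k+1}+2$, some assignment in $L_m$ has total slack below $k$. Both bounds are sharp for all $H$ and $k$.
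\end{theorem}
\begin{proof}
See Appendix \ref{appendix}.
\end{proof}

For instance, three concave rules never have a least total slack strictly between $41/42$ and $1$, on a sample of any size. The extremal rules are chains, that is, concave translations of Horn formulas with at most two literals per clause.

Proposition \ref{prop:region} also identifies all the possible values of $\Xi$. They are the numbers $\min\{\sum_h\xi_h:\xi\in P(\cA)\}$ with $\cA\subseteq\NN^H\setminus\{0\}$ finite. For a single rule these are $0$ and the unit fractions.

\begin{remark}
The quantity $\Xi$ does not include the regularization term, and a supervision with its own slack counts as a rule. Known predicates with Boolean values are allowed, since they become the constants $0$ and $1$. Known predicates with arbitrary real values are excluded, because a single such atom can give $\Xi$ any value in $[0,1]$.
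\end{remark}

\section{Conclusions}
\label{sec:conc}

The number of strong conjunctions in a negation normal form determines how small its positive maximum can be, and which finite-valued logics are large enough to be sure of detecting it. We have found both limits exactly. For the convex constraints of \cite{GDGM} with unknown or Boolean atoms, the corresponding limits depend on the number of rules and not on the sample. It remains open to find the exact gap above each positive truth degree.

\appendices
\section{}\label{appendix}

\begin{proof}[{\bf Proof of Proposition \ref{prop:region}}]
By induction, every formula in $(\wedge,\oplus)^*$ equals $\min\{1,S_1,\ldots,S_l\}$, where $l\geq0$ and each $S_j$ is an ordinary, possibly empty, sum of literals. Call an inequality $S\geq1$ a \emph{clause} if $S$ is a sum of literals and unnegated slack variables, with repetitions allowed. For $\xi\geq0$, the conditions that $x$ is a model of $\Gamma$ and that $\xi_h+\varphi_h(x)\geq1$ for all $h$ form a finite system of clauses.

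We eliminate one propositional variable $v$. A clause containing both $v$ and $1-v$ always holds and can be dropped. The other clauses involving $v$ have the forms
\[
av+A\geq1\qquad\mbox{and}\qquad b(1-v)+B\geq1.
\]
Here $a,b\geq1$ are integers, and $A,B\geq0$ are sums of the remaining literals and slacks. The lower bounds $(1-A)/a$ on $v$ are at most $1$, and the upper bounds $1-(1-B)/b$ are at least $0$. So a suitable $v\in[0,1]$ exists if and only if
\[
\frac{1-A}a+\frac{1-B}b\leq1
\]
for every pair of clauses of the two forms. If $a,b\geq2$, this always holds. If $a=1$, it is the clause $bA+B\geq1$. If $b=1$, it is the clause $A+aB\geq1$.

The projection is thus again given by finitely many clauses. After all propositional variables are eliminated, the clauses have the form $a\cdot\xi\geq1$ with $a\in\NN^H$. No such vector is zero, because the region contains $(1,\ldots,1)$.

Conversely, for each $a\in\cA$ take a chain with $a_1+\cdots+a_H$ links on fresh variables, and assign $a_h$ of its links to the index $h$. Let $\varphi_h$ be the weak conjunction of all links assigned to $h$, or $1$ if there are none. By Example \ref{ex:chain}, the slack region is $P(\cA)$.
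\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:reduction}}]
Let $x^*$ be a model of $\Gamma$ that maximizes $\varphi$. Let $\chi_\nu=\alpha_\nu\otimes\beta_\nu$, for $1\leq\nu\leq c$, be the distinct $\otimes$-subformulas that are positive at $x^*$. Then $c\leq r$. Take fresh variables $t_1,\ldots,t_c$. For each subformula $\psi$ define $\psi^\circ\in(\wedge,\oplus)^*$ as follows:
\begin{itemize}
\item literals and constants are unchanged, and ${}^\circ$ commutes with $\wedge$ and $\oplus$;
\item $(\alpha\vee\beta)^\circ$ is $\alpha^\circ$ if $\alpha(x^*)\geq\beta(x^*)$, and $\beta^\circ$ otherwise;
\item $\chi_\nu^\circ=t_\nu$, and every other $\otimes$-subformula is sent to $0$.
\end{itemize}
Apply Proposition \ref{prop:region} under $\Gamma^\circ$, giving the slack $\xi_0$ to $\varphi^\circ$ and the three slacks in $I_\nu$ to $\alpha_\nu^\circ$, $\beta_\nu^\circ$ and $\neg t_\nu$. This yields $\cA$, which we pad with zero coordinates if $c<r$.

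Put $t^*_\nu=\chi_\nu(x^*)$. Then $\psi^\circ(x^*,t^*)=\psi(x^*)$ for all $\psi$. At this point the least admissible slacks satisfy $\xi_0=1-\varphi(x^*)$ and, for $\nu\leq c$,
\[
\xi(I_\nu)=(1-\alpha_\nu(x^*))+(1-\beta_\nu(x^*))+t_\nu^*=1.
\]
Hence (\ref{eq:hard}) is at most $1-\val(\varphi\mid\Gamma)$.

Conversely, let $\xi$ be feasible for (\ref{eq:hard}), and let $(x,t)$ witness that it lies in the slack region. From $\xi(I_\nu)\leq1$ we get
\[
t_\nu\leq\alpha^\circ_\nu(x,t)+\beta^\circ_\nu(x,t)-1.
\]
All four binary connectives are monotone, so induction on $\psi$ gives $\psi^\circ(x,t)\leq\psi(x)$. Thus $x$ is a model of $\Gamma$ and $\varphi(x)\geq1-\xi_0$.
\end{proof}

\medskip
\noindent{\bf The Dual Problem.}
The number $\Lambda(\cA)$ is the minimum of $\xi(I_0)+\sum_{\nu=1}^c\zeta_\nu$ over $\xi,\zeta\geq0$ subject to
\begin{equation}\label{eq:primal}
a\cdot\xi\geq1\ \ (a\in\cA),\qquad\xi(I_\nu)-\zeta_\nu\leq1\ \ (1\leq\nu\leq c).
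\end{equation}
This program is feasible and bounded. By duality, $\Lambda(\cA)$ is the maximum of $\sum_az_a-\sum_{\nu=1}^cy_\nu$ over $z\geq0$ and $0\leq y_\nu\leq1$ subject to
\begin{equation}\label{eq:dual}
\sum_{a\in\cA}z_aa_i\leq y_\nu\qquad(i\in I_\nu,\ 0\leq\nu\leq c),
\end{equation}
where $y_0=1$. The rows are nonzero vectors of nonnegative integers. Hence (\ref{eq:dual}) implies $z_a\leq1$, and $z_a\leq y_\nu$ whenever $a$ meets $I_\nu$.

\begin{lemma}\label{lem:det}
Suppose that $\Lambda(\cA)>0$ and that $(z,y)$ is an optimal dual solution with all entries positive. Then $Q\Lambda(\cA)$ is an integer for some integer $Q$ with
\[
1\leq Q\leq\frac{\prod_{\nu=1}^cy_\nu}{\prod_{a\in\cA}z_a}.
\]
\end{lemma}
\begin{proof}
Let $(\xi,\zeta)$ be an optimal vertex. By complementary slackness, all the inequalities (\ref{eq:primal}) are tight. Restrict their coefficient matrix to the columns of the positive variables. These columns are linearly independent, because $(\xi,\zeta)$ is a vertex. The $c$ restricted rows that belong to the side groups have disjoint nonempty supports, so they are independent. Complete them with a set of rows $\cA'\subseteq\cA$ to a nonsingular square matrix $M$, and put $Q=|\det M|$. By Cramer's rule, $Q\Lambda(\cA)$ is an integer.

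Let $n_\nu\geq1$ be the number of positive variables among $\zeta_\nu$ and the $\xi_i$ with $i\in I_\nu$. Multiply each row $a\in\cA'$ of $M$ by $z_a$. For each side group $\nu$, multiply its row by $y_\nu$ and divide its $n_\nu$ columns by $y_\nu$. Finally, change the sign of the $\zeta$-columns.

By (\ref{eq:dual}), the entries of any column in the rows $\cA'$ are now nonnegative with sum at most $1$. In the rows of the side groups, the column is a unit vector or zero. So each column is a convex combination of $0/1$ columns with at most one $1$ in each of the two sets of rows. A square matrix with such columns is a submatrix of the incidence matrix of a bipartite multigraph, and has determinant $0$ or $\pm1$. By multilinearity, the scaled matrix has determinant at most $1$ in absolute value. Since $y_\nu\leq1$,
\begin{equation}\label{eq:Q}
Q\prod_{a\in\cA'}z_a\leq\prod_{\nu=1}^cy_\nu^{\,n_\nu-1}\leq\prod_{\nu:\,n_\nu\geq2}y_\nu.
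\end{equation}

Now consider a side group with $n_\nu=1$. Its only positive variable is some $\xi_i=1$. By complementary slackness $\sum_az_aa_i=y_\nu>0$, so some row $a$ has $a_i\geq1$. As $a\cdot\xi=1$, this row has $a_i=1$ and vanishes on all other positive variables. Its restriction therefore equals the restricted row of the group $\nu$, and so $a\notin\cA'$. Different groups give different rows in this way, and $z_a\leq y_\nu$. All the $z_a$ are at most $1$, hence
\[
\prod_{a\in\cA\setminus\cA'}z_a\leq\prod_{\nu:\,n_\nu=1}y_\nu.
\]
Multiplying this by (\ref{eq:Q}) proves the lemma.
\end{proof}

The next lemma is a standard majorization inequality, of the kind used in \cite{Sound}.

\begin{lemma}\label{lem:abel}
Let $z_1\geq\cdots\geq z_p>0$ and $b_1,\ldots,b_p>0$, and put $D_j=\sum_{i\leq j}(b_i-z_i)$. If $D_j\geq0$ for $j<p$ and $D_p<0$, then $\prod_iz_i>\prod_ib_i$.
\end{lemma}
\begin{proof}
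Using $\log w\leq w-1$ and summing by parts,
\begin{align*}
\sum_{i=1}^p\log\frac{b_i}{z_i}&\leq\sum_{i=1}^p\frac{b_i-z_i}{z_i}\\
&=\sum_{j<p}D_j\Big(\frac1{z_j}-\frac1{z_{j+1}}\Big)+\frac{D_p}{z_p}<0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:cover}}]
Take a counterexample with the least number $p$ of rows, and write $\delta=\delta(\cA)$. Thus
\[
0\leq\tau_k(\delta)<\Lambda(\cA)<k,
\]
and $p\geq1$. We may delete the side groups that no row meets. Neither $\Lambda$ nor the deficiency increases when rows are removed. So minimality gives
\begin{equation}\label{eq:ind}
\Lambda(\cB)\leq\tau_k(\delta(\cB))<\Lambda(\cA)\qquad\mbox{for all }\cB\subsetneq\cA.
\end{equation}
Let $(z,y)$ be an optimal dual solution. By (\ref{eq:ind}) every $z_a$ is positive, and hence so is every $y_\nu$.

Let $b_1\geq\cdots\geq b_{c+\delta}$ be the list
\[
y_1,\ldots,y_c,\ e_1,\ldots,e_\delta
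\]
in decreasing order. Its entries lie in $(0,1]$, and $p\leq c+\delta$ by the definition of $\delta$. We claim that
\begin{equation}\label{eq:major}
\sum_{a\in\cB}z_a\leq b_1+\cdots+b_{|\cB|}\qquad\mbox{for all }\cB\subsetneq\cA.
\end{equation}

Choose $\cB'\subseteq\cB$ that maximizes $d=|\cB'|-|N(\cB')|$. Then $d=\delta(\cB')\leq\delta$. Keep $z_a$ for $a\in\cB'$ and $y_\nu$ for $\nu\in N(\cB')$, and set the other side multipliers to zero. This is a feasible dual solution for $\cB'$, so (\ref{eq:ind}) gives
\begin{equation}\label{eq:core}
\sum_{a\in\cB'}z_a\leq\sum_{\nu\in N(\cB')}y_\nu+e_1+\cdots+e_d.
\end{equation}
The right side has exactly $|\cB'|$ terms. By the choice of $\cB'$, every $\cC\subseteq\cB\setminus\cB'$ satisfies $|\cC|\leq|N(\cC)\setminus N(\cB')|$. By Hall's theorem, the rows $a\in\cB\setminus\cB'$ can be assigned distinct side groups $\nu(a)\notin N(\cB')$ that they meet. Add the inequalities $z_a\leq y_{\nu(a)}$ to (\ref{eq:core}). This bounds $\sum_{a\in\cB}z_a$ by the sum of $|\cB|$ entries in different positions of the list, and proves (\ref{eq:major}).

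For the whole of $\cA$ the inequality is reversed:
\[
\sum_{a\in\cA}z_a=\sum_{\nu=1}^cy_\nu+\Lambda(\cA)>\sum_{i=1}^{c+\delta}b_i\geq\sum_{i=1}^pb_i.
\]
Lemma \ref{lem:abel}, applied to the $z_a$ in decreasing order, now gives
\[
\prod_{a\in\cA}z_a>\prod_{i=1}^pb_i\geq e_1\cdots e_\delta\prod_{\nu=1}^cy_\nu.
\]
So the integer $Q$ of Lemma \ref{lem:det} satisfies $1/Q>e_1\cdots e_\delta$. If $\delta<k$, this product is $1$, which is impossible. Otherwise, since $k-\Lambda(\cA)$ is a positive multiple of $1/Q$, (\ref{eq:tau}) yields
\[
k-\Lambda(\cA)\geq\frac1Q>k-\tau_k(\delta).
\]
This contradicts $\Lambda(\cA)>\tau_k(\delta)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:gap}}]
Sharpness is Example \ref{ex:sylv}. For the bound, let $\gamma=\val(\varphi\mid\Gamma)$ and assume $0<\gamma<1$.

\emph{A minimal program.} Consider programs of the form (\ref{eq:hard}), with a variable $\xi_0$ and with $c\leq r$ disjoint groups $I_1,\ldots,I_c$ of one, two or three further variables. By Lemma \ref{lem:reduction}, one of them has optimal value $1-\gamma$. Among these, choose one with the least total number of rows and variables. Put $I_0=\{0\}$ and $y_0=1$. The dual problem maximizes $\sum_az_a-\sum_{\nu=1}^cy_\nu$ over $z,y\geq0$ subject to (\ref{eq:dual}), now with no upper bound on $y_1,\ldots,y_c$.

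Every optimal primal solution has all entries positive. Indeed $\xi_0=1-\gamma>0$, and any other variable with value zero could be deleted. Every optimal dual solution also has all entries positive. A row with $z_a=0$ could be deleted. If $y_\nu=0$, then no row meets $I_\nu$, and the variables of $I_\nu$ could be set to zero.

Fix optimal solutions $\xi$ and $(z,y)$, and let $\mathbf 1_\nu$ be the indicator vector of $I_\nu$. Complementary slackness gives $a\cdot\xi=1$ for all rows, $\xi(I_\nu)=1$ for $\nu\geq1$, and
\begin{equation}\label{eq:cs}
\sum_{a\in\cA}z_aa=\sum_{\nu=0}^cy_\nu\mathbf 1_\nu.
\end{equation}
Equality of the two optimal values gives
\begin{equation}\label{eq:defect}
\sum_{\nu=0}^cy_\nu-\sum_{a\in\cA}z_a=\gamma.
\end{equation}

\emph{Independence.} The rows of $\cA$ together with $\mathbf 1_1,\ldots,\mathbf 1_c$ are linearly independent. Suppose instead that $\sum_az'_aa=\sum_{\nu\geq1}y'_\nu\mathbf 1_\nu$ with $(z',y')\neq0$. The inner product with $\xi$ gives $\sum_az'_a=\sum_{\nu\geq1}y'_\nu$. Adding a multiple of $(z',y')$ to $(z,y)$ therefore preserves (\ref{eq:cs}) and the dual objective. Moving in a suitable direction until an entry first vanishes gives an optimal dual solution with a zero entry, a contradiction.

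By independence, there is a vector $v$ with $a\cdot v=0$ for all rows and $v(I_\nu)=-1$ for $\nu\geq1$. For small $\varepsilon>0$, the point $\xi'=\xi+\varepsilon v$ lies in $P(\cA)$ and satisfies
\begin{equation}\label{eq:strict}
\xi'(I_\nu)<1\qquad\mbox{for all }0\leq\nu\leq c.
\end{equation}

\emph{Choice of the root.} Let $\mu\in\{0,\ldots,c\}$ maximize $y_\mu$, so that $y_\mu\geq1$. Form $\Lambda(\cA)$, $N$ and $\delta(\cA)$ with $I_\mu$ as the root group and all the other groups as side groups. By (\ref{eq:strict}), $\Lambda(\cA)<1$. The pair $(z/y_\mu,y/y_\mu)$ is feasible for the dual of this program. By (\ref{eq:defect}),
\begin{equation}\label{eq:lower}
\Lambda(\cA)\geq\frac1{y_\mu}\Big(\sum_az_a-\sum_{\nu\neq\mu}y_\nu\Big)=1-\frac\gamma{y_\mu}\geq1-\gamma.
\end{equation}

\emph{The deficiency.} Given $\cB\subseteq\cA$, let $G=N(\cB)\cup\{\mu\}$ and $g=|G\setminus\{0\}|\leq r$. The groups indexed by $G$ have at most $2g+|G|$ coordinates in total. These coordinates support the rows of $\cB$ and the $g$ vectors $\mathbf 1_\nu$ with $\nu\in G\setminus\{0\}$, which together are independent. Hence
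\[
|\cB|\leq g+|G|\leq r+1+|N(\cB)|,
\]
and so $\delta(\cA)\leq r+1$. Proposition \ref{prop:cover} with $k=1$ gives $\Lambda(\cA)\leq1-1/u_{r+1}$. By (\ref{eq:lower}), $\gamma\geq1/u_{r+1}$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:wo}}]
The values are rational by Lemma \ref{lem:reduction}. To a value $\gamma$ associate the upward closure $U\subseteq\NN^{3r+1}$ of a set $\cA$ given by that lemma. The polyhedron $P(\cA)$ depends only on $U$ and shrinks as $U$ grows. So $U\supseteq U'$ implies $\gamma\leq\gamma'$.

Suppose that $\gamma_1>\gamma_2>\cdots$ is an infinite sequence of values. Then $U_i\not\supseteq U_j$ for $i<j$. By Ramsey's theorem, some infinite subsequence of the $U_i$ is strictly increasing or is an antichain under inclusion. The upward closed subsets of $\NN^{3r+1}$ have no infinite strictly increasing sequence, by Dickson's lemma. They have no infinite antichain, by Maclagan's theorem \cite{Maclagan}. This is a contradiction.
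\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:round}}]
We have $(m-1)x_i\leq mx'_i\leq(m-1)x_i+1$. This gives the claim for both $x_i$ and $\neg x_i$. The claim is clear for constants and is preserved by $\wedge$ and $\vee$.

For the strong connectives, put $S=\alpha(x)+\beta(x)$, $S'=\alpha(x')+\beta(x')$ and $j=\#\alpha+\#\beta$. By induction $mS'\geq(m-1)S-j$. Therefore
\begin{align*}
m\min\{1,S'\}&\geq(m-1)\min\{1,S\}-j,\\
m\max\{0,S'-1\}&\geq(m-1)\max\{0,S-1\}-j-1.
\end{align*}
These are the claims for $\alpha\oplus\beta$ and $\alpha\otimes\beta$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:slack}}]
Put $r=H-k$ and $u=u_{r+1}$. By \cite[Prop.~1]{GDGM}, we may take every $\varphi_h$ in $(\wedge,\oplus)^*$. By Proposition \ref{prop:region}, $\Xi=\Lambda(\cA)$ for a program with a root group of size $H$ and no side groups.

The dual has $H$ constraints besides nonnegativity, so some optimal dual solution has at most $H$ nonzero entries. Keeping only the corresponding rows preserves $\Lambda$ and makes the deficiency at most $H$. Proposition \ref{prop:cover} and (\ref{eq:tau}) give $\Xi\leq\tau_k(H)=k-1/u$.

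Now apply Lemma \ref{lem:round} to an optimal assignment. For $m\geq ru+2$ it gives an assignment $x'$ in $L_m$ with
\[
\sum_{h=1}^H\varphi_h(x')\geq\frac{m-1}m\Big(r+\frac1u\Big)>r.
\]
Its total slack is below $H-r=k$.

For sharpness, take $k-1$ copies of $\kappa_1\equiv0$ together with $\kappa_{s_1},\ldots,\kappa_{s_{r+1}}$ on disjoint variables. By (\ref{eq:sylv}), $\Xi=k-1/u$. By (\ref{eq:ceil}), every assignment in $L_{ru+1}$ has total slack at least $k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GDGM}
F.~Giannini, M.~Diligenti, M.~Gori, and M.~Maggini, ``On a convex logic fragment for learning and reasoning,'' \emph{IEEE Trans. Fuzzy Syst.}, vol.~27, 2019, arXiv:1809.06778.

\bibitem{Mundici}
D.~Mundici, ``Satisfiability in many-valued sentential logic is NP-complete,'' \emph{Theoret. Comput. Sci.}, vol.~52, 1987.

\bibitem{AC}
S.~Aguzzoli and A.~Ciabattoni, ``Finiteness in infinite-valued \L ukasiewicz logic,'' \emph{J. Logic Lang. Inform.}, vol.~9, 2000.

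\bibitem{Aguzzoli}
S.~Aguzzoli, ``An asymptotically tight bound on countermodels for \L ukasiewicz logic,'' \emph{Internat. J. Approx. Reason.}, vol.~43, 2006.

\bibitem{Curtiss}
D.~R. Curtiss, ``On Kellogg's Diophantine problem,'' \emph{Amer. Math. Monthly}, vol.~29, 1922.

\bibitem{Sound}
K.~Soundararajan, ``Approximating 1 from below using $n$ Egyptian fractions,'' arXiv:math/0502247, 2005.

\bibitem{Hooker}
J.~N. Hooker, ``Logical inference and polyhedral projection,'' in \emph{Computer Science Logic (CSL '91)}, Lecture Notes in Comput. Sci., vol.~626, Springer, 1992.

\bibitem{FS}
S.~P. Fekete and J.~Schepers, ``New classes of fast lower bounds for bin packing problems,'' \emph{Math. Program.}, vol.~91, 2001.

\bibitem{Howald}
J.~A. Howald, ``Multiplier ideals of monomial ideals,'' \emph{Trans. Amer. Math. Soc.}, vol.~353, 2001.

\bibitem{Kollar}
J.~Koll\'ar, ``Which powers of holomorphic functions are integrable?'' arXiv:0805.0756, 2008.

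\bibitem{HS}
Y.~He and V.~V. Shokurov, ``On the gap of thresholds,'' arXiv:2610.30020, 2026.

\bibitem{AKN}
G.~Averkov, J.~Kr\"umpelmann, and B.~Nill, ``Largest integral simplices with one interior integral point: Solution of Hensley's conjecture and related results,'' \emph{Adv. Math.}, vol.~274, 2015.

\bibitem{Maclagan}
D.~Maclagan, ``Antichains of monomial ideals are finite,'' \emph{Proc. Amer. Math. Soc.}, vol.~129, 2001.

\end{thebibliography}

\end{document}
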